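# Exact Dimension-free Regret of Decentralized Online Submodular Maximization over Time-Varying Networks with Unrestricted Messages

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers decentralized online maximization of monotone DR-submodular functions by $N$ agents in the adversarial setting. We ask how small the $(1-1/e)$-regret of an agent can be on a given sequence of graphs. Let $I_{t,j}$ be the set of rounds, starting with round $t$, in which the agent must decide before news of the $t$-th reward of agent $j$ can reach it. Define
$$M=\max_{\pi}\frac1N\sum_{t,j}\sqrt{\pi(I_{t,j})},$$
where $\pi$ ranges over probability distributions on the $T$ rounds. We show that, with unrestricted messages and in the worst case over the dimension, the minimax regret is exactly $(1-1/e)GRM$. Here $G^2$ bounds the second moment of the gradient estimates and $R$ bounds the norm of the decisions. An explicit algorithm attains this value when the graphs are known in advance, and is within a factor $2.75$ when they are not. On a static graph, $M$ is asymptotically $\sqrt T$ times the mean square root of the distance to the other agents. On networks that are connected over every $B$ rounds, its worst value is asymptotically $\frac23\sqrt{NBT}$, and unlimited communication within each round only replaces $B$ by $B-1$. On known static undirected graphs, $\mathcal O(\log N)$ vectors per link and round suffice to come within a constant factor for every agent.

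**Keywords:** Minimax Regret, Submodular Maximization, Time-Varying Networks, Delayed Feedback.

## 1. Introduction

Continuous submodular functions model diminishing returns in recommendation, resource allocation and influence maximization. For monotone DR-submodular functions, the ratio $1-1/e$ is attainable both offline (Bian et al., 2017) and online (Chen et al., 2018). Improving it by a constant requires exponentially many queries (Vondrák, 2013; Pedramfar and Aggarwal, 2027). The remaining question in online learning is therefore the size of the $(1-1/e)$-regret.

Zhu et al. (2021) posed this question for agents connected by a time-varying network. They proposed a decentralized Meta-Frank-Wolfe method with $T^{3/2}$ exchanges per round and stated a regret bound of $\mathcal O(\sqrt T)$. The network enters their bound through the number of agents $N$, the connectivity period $B$ and the smallest mixing weight. They also observed in experiments that the regret depends on the topology. Later work on static graphs reduced the communication and sharpened the dependence on the spectral gap (Zhang et al., 2023; Wan et al., 2026).

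These bounds summarize the network by a few worst-case parameters. They do not say what a particular network costs a particular agent. The question is most pressing for time-varying networks, where one slow link or one outage can determine $B$ for the whole horizon.

In this paper, we answer this question for the adversarial setting. The main contributions are as follows.

- We define a quantity $M_i$ for every sequence of graphs and every agent $i$. We prove that every algorithm has regret at least $(1-1/e-\epsilon)GRM_i$ on some linear rewards in dimension $\mathcal O(T/\epsilon^2)$.
- We give an algorithm with regret at most $(1-1/e)GRM_i$ for all agents at once, provided that the graphs are known and the agents may relay their reward functions. Without knowledge of the graphs or the horizon, it loses a factor of at most $2.75$. For a known horizon, it has a projection-free implementation.
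- We evaluate $M_i$ on static graphs and in the worst case over $B$-connected networks. One consequence is that the bound stated in Theorem 1 of Zhu et al. (2021) cannot hold for all networks with $B\ge2$.
- We give versions that exchange only vectors. They are optimal up to constants on every static undirected graph, and in the worst case over $B$-connected networks, for long horizons.

Section 2 reviews related work and Section 3 gives the background. Section 4 presents the problem, the algorithm and the assumptions. The results are stated in Section 5 and proved in Section 6. Section 7 evaluates them on several networks, and Section 8 concludes.

## 2. Related Work

Decentralized online submodular maximization on static graphs was developed by Zhang et al. (2023), Liao et al. (2023) and Lu et al. (2025, 2026). For convex losses, Wan et al. (2024) proved the upper bound $\mathcal O(\rho^{-1/4}\sqrt{T\log N})$ in our normalization, where $\rho$ is the spectral gap. They also proved a nearly matching lower bound on a particular family of graphs. Wan et al. (2026) transferred such upper bounds to DR-submodular rewards. These algorithms use gossip, so their messages are smaller than ours. Our lower bound applies to them, and it holds on every network.

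For a single learner without delay, Abernethy et al. (2008) found the exact minimax regret of online convex optimization by using mutually orthogonal gradients. Weinberger and Ordentlich (2002) handled a fixed delay with interleaved copies of a learner. For varying delays, Quanrud and Khashabi (2015) and Joulani et al. (2016) bounded the regret by the square root of the total delay, and Hsieh et al. (2022) developed such bounds for many agents. On a network, bounds of this type scale with the square root of the mean delay. We show that on static graphs the correct quantity is the mean of the square roots, which can be polynomially smaller. We are not aware of an earlier exact formula for arbitrary delays, even for convex losses.

We borrow several ideas. The reduction from submodular to linear rewards is the boosting inequality of Zhang et al. (2022), a continuous analogue of the potential of Filmus and Ward (2014). Our lower bound uses the orthogonal directions of Abernethy et al. (2008). As in Wan et al. (2024), it places information at distant agents, but each reward now mixes directions from many rounds. Our weights solve a problem of the same form as the minimum potential delay bandwidth allocation of Massoulié and Roberts (2002).

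## 3. Preliminaries

### 3.1 Notations

We write $\alpha=1-1/e$ and $[T]=\{1,\dots,T\}$. For integers $r\le s$, we let $[r,s]=\{r,\dots,s\}$. For a nonnegative sequence $\nu$ and a set of rounds $I$, we let $\nu(I)=\sum_{s\in I}\nu_s$. The norm is Euclidean, $\Pi_{\mathcal K}$ is the projection onto $\mathcal K$, and $\mathbf e_k$ is the $k$-th unit vector. Vector inequalities and the maximum $\mathbf x\vee\mathbf y$ are coordinate-wise.

### 3.2 Mathematical Background

Let $\mathcal X=\prod_{k=1}^d[0,b_k]$. A continuously differentiable function $F:\mathcal X\to\mathbb R_+$ is *monotone* if $\nabla F\succeq\mathbf 0$. It is *DR-submodular* if $\mathbf x\preceq\mathbf y$ implies $\nabla F(\mathbf x)\succeq\nabla F(\mathbf y)$.

For such a function and all $\mathbf x,\mathbf y\in\mathcal X$, the boosting inequality states that
$$\alpha F(\mathbf y)-F(\mathbf x)\le\int_0^1e^{z-1}\langle\nabla F(z\mathbf x),\mathbf y-\mathbf x\rangle\,dz. \tag{1}$$
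We recall the proof. Put $\varphi(z)=F(z\mathbf x)$. Monotonicity and concavity along nonnegative directions give
$$\langle\nabla F(z\mathbf x),\mathbf y\rangle\ge\langle\nabla F(z\mathbf x),(z\mathbf x\vee\mathbf y)-z\mathbf x\rangle\ge F(\mathbf y)-\varphi(z).$$
Hence the right side of (1) is at least
$$\alpha F(\mathbf y)-\int_0^1e^{z-1}(\varphi+\varphi')\,dz=\alpha F(\mathbf y)-F(\mathbf x)+F(\mathbf 0)/e,$$
and $F(\mathbf 0)\ge0$.

## 4. Problem Formulation, Algorithms Design, and Assumptions

### 4.1 Problem Formulation

The network is a sequence of directed graphs $\mathcal G(t)=([N],\mathcal E(t))$, each containing all self-loops. In round $t$, every agent $i$ first plays a point $\mathbf x_i(t)\in\mathcal K$. Its reward function $F_{t,i}$ then becomes available to it and stays available. Finally, agent $j$ may send a message to agent $i$ whenever $(j,i)\in\mathcal E(t)$. The regret of agent $i$ is
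$$\mathcal R_i=\alpha\max_{\mathbf y\in\mathcal K}\frac1N\sum_{t=1}^T\sum_{j=1}^NF_{t,j}(\mathbf y)-\mathbb E\left[\frac1N\sum_{t=1}^T\sum_{j=1}^NF_{t,j}(\mathbf x_i(t))\right].$$

Messages are unrestricted unless stated otherwise. In particular, an agent may relay a reward function, so that the recipient can query it. Several exchanges within a round are covered by replacing $\mathcal G(t)$ with a power of itself. Unlimited exchanges are covered by replacing it with its transitive closure.

A *delay pattern* is a family $\mathcal I$ of intervals $I_{t,j}=[t,a_{t,j}]\subseteq[T]$, one for each $t\in[T]$ and $j\in[N]$. We call $m=(t,j)$ an *item*, and we write $t_m$, $a_m$, $I_m$ and $F_m$ for its data. Define
$$M(\mathcal I)=\max\left\{\frac1N\sum_m\sqrt{\pi(I_m)}:\ \pi\in\mathbb R_+^T,\ \pi([T])=1\right\}. \tag{2}$$
This is a concave maximization problem over a simplex.

The network induces a pattern $\mathcal I_i$ for each agent $i$. In it, $a_{t,j}$ is the least $s\ge t$ for which there is a walk from $j$ to $i$ that uses one edge of each of $\mathcal G(t),\dots,\mathcal G(s)$, in this order. If there is no such $s\le T$, we put $a_{t,j}=T$. Thus, under any algorithm, $\mathbf x_i(s)$ depends on the rewards only through the items with $a_m<s$. Conversely, relaying delivers all these items in time. We write $M_i=M(\mathcal I_i)$.

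### 4.2 Algorithms Design

We describe a learner for an arbitrary pattern. Each agent runs its own copy. Let
$$P_s=\{m:s\in I_m\},\qquad P_s^-=\{m\in P_s:t_m<s\}.$$
The set $P_s$ contains the items that are pending in round $s$. The learner gives each of them a weight $w_m(s)>0$ and chooses a regularization level $\lambda_s$.

**Algorithm 1.** For $s=1,\dots,T$:

1. Compute $\lambda_s$ and the weights $w_m(s)$, $m\in P_s$, by Rule A or Rule B below.
2. Put $\kappa_s=\lambda_s-\sum_{m\in P_s^-}w_m(s)$ and play
$$\mathbf x(s)=\Pi_{\mathcal K}\left(\frac1{\kappa_s}\Big(\sum_{m:\,a_m<s}\mathbf h_m-\sum_{m\in P_s^-}w_m(s)\,\mathbf x(t_m)\Big)\right).$$
3. For each item with $a_m=s$, obtain
$$\mathbf h_m=\frac R{GN}\hat\nabla F_m\big(z_m\mathbf x(t_m)\big),$$
where $z_m$ is drawn independently from the density $e^{z-1}/\alpha$ on $[0,1]$.

Step 2 moves the decision away from earlier decisions whose feedback is still missing. Section 6.2 shows that this accounts for the worst value that the missing feedback can take.

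**Rule A (known pattern).** Let $\pi^*$ attain (2). Put
$$w_m(s)=\frac1{N\sqrt{\pi^*(I_m)}},\qquad\lambda_s=M(\mathcal I).$$

**Rule B (unknown pattern).** Given $\nu_1,\dots,\nu_{s-1}$, define the following functions of $\nu_s>0$:
$$w_m(s)=\frac1{N\sqrt{\nu([t_m,s])}},\qquad\lambda_s=\frac1N\sum_{m:\,t_m\le s}\sqrt{\nu(I_m\cap[1,s])}.$$
Choose $\nu_s$ so that $\sum_{m\in P_s}w_m(s)=\lambda_s$.

The set $P_s$ contains items with $t_m=s$, so the left side of this equation decreases continuously from $\infty$ to $0$ as $\nu_s$ grows. The right side is continuous and increasing. Hence $\nu_s$ exists and is unique. Rule B uses only the arrivals observed so far and does not use $T$.

### 4.3 Assumptions

**Assumption 1.** The set $\mathcal K\subseteq\mathcal X$ is nonempty, convex and compact, and $\|\mathbf x\|\le R$ on $\mathcal K$.

**Assumption 2.** Every $F_{t,j}:\mathcal X\to\mathbb R_+$ is monotone and DR-submodular. The rewards and the graphs are fixed before the first round.

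**Assumption 3.** A query at $\mathbf x\in\mathcal X$ returns a fresh estimate $\hat\nabla F_{t,j}(\mathbf x)$ with mean $\nabla F_{t,j}(\mathbf x)$ and $\mathbb E\|\hat\nabla F_{t,j}(\mathbf x)\|^2\le G^2$.

Our $G^2$ corresponds to $G^2+\sigma^2$ in Zhu et al. (2021). As in their work, query points need not lie in $\mathcal K$. We need neither smoothness nor mixing weights. Connectivity is assumed only where stated. A network is *$B$-connected* if the union of every $B$ consecutive graphs is strongly connected.

## 5. Main Results

We first state the lower bound.

**Theorem 1.** *Fix any network, any agent $i$ and any $d\ge T$, and let $\mathcal K=\{\mathbf x\in\mathbb R^d_+:\|\mathbf x\|\le R\}$. For every randomized algorithm, even one that knows the network, there are linear rewards with exact gradients that satisfy Assumptions 1–3 and give*
$$\mathcal R_i\ge\left(\alpha-\sqrt{\frac T{d-T+1}}\right)GRM_i.$$

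Algorithm 1 matches this bound.

**Theorem 2.** *Let Assumptions 1–3 hold. Suppose that the agents relay all reward functions and that each agent $i$ runs Algorithm 1 on $\mathcal I_i$. Then, for every $i$,*
$$\mathcal R_i\le\alpha GRM_i\ \text{ under Rule A},\qquad \mathcal R_i\le2.75\,\alpha GRM_i\ \text{ under Rule B}.$$
*If $T$ is known, each projection can be replaced by $\mathcal O(T/\epsilon)$ linear optimizations over $\mathcal K$, at the price of a factor $1+\epsilon$, for any $\epsilon\in(0,1]$.*

Letting $d\to\infty$ in Theorem 1 shows that the minimax regret, in the worst case over $d$ and $\mathcal K$, is exactly
$$(1-1/e)\,GR\,M_i.$$

Next we evaluate $M_i$. For a static strongly connected graph of diameter $\Delta\ge1$, let
$$\theta_i=\frac1N\sum_{j=1}^N\sqrt{\max\{1,\operatorname{dist}(j,i)\}}.$$

**Corollary 3.** *On such a graph, with one exchange per round,*
$$(1-\Delta/T)\,\theta_i\sqrt T\le M_i\le\theta_i\sqrt T.$$

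**Corollary 4.** *Put $B'=B$ if there is one exchange per round, and $B'=B-1$ if there are unlimited exchanges over the graph of each round. On every $B$-connected network, every agent satisfies*
$$M_i\le\tfrac23\sqrt{NB'T}+\sqrt T.$$
*If $B'\ge1$, there is an undirected $B$-connected network on which*
$$M_1\ge\tfrac23\left(1-\frac3N-\frac{NB'}T\right)\sqrt{NB'T}.$$

Thus unlimited communication within a round removes the cost of the network when $B=1$. When $B\ge2$, it improves the worst case by only a constant factor.

**Remark.** As the number $K$ of inner steps grows, the bound in Theorem 1 of Zhu et al. (2021) tends to the regret of a single online linear learner. This is $\mathcal O(GR\sqrt T)$, independently of the network. The network in Corollary 4 admits doubly stochastic weights that satisfy their assumptions, so that bound cannot hold for $B\ge2$ and large $N$. The reason is that their inner loop repeats one matrix $A(t)$, whereas their mixing estimate concerns products over different rounds.

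The next theorem avoids relaying functions. Each agent queries only its own rewards.

**Theorem 5.** *Let Assumptions 1–3 hold and let $N\ge2$. There are algorithms that exchange only labelled vectors in $\mathbb R^d$, once per round, and have the following guarantees.*

*(a) On every $B$-connected network, without knowledge of the graphs or of $B$, every agent has $\mathcal R_i\le2.75\,\alpha GR\sqrt{2NBT}$.*

*(b) On every known static connected undirected graph, with $T$ known, every agent has*
$$\mathcal R_i\le3\sqrt2\,\alpha GR\,\theta_i\sqrt T.$$
*In each round, an agent makes at most $1+\lceil\log_2\Delta\rceil$ gradient queries, and each link carries at most that many vectors in each direction.*

## 6. Performance Analysis

We begin with the properties of (2) that are used throughout.

**Lemma 6.** *Let $\mathcal I$ be a pattern, let $M=M(\mathcal I)$, and let $\pi^*$ attain (2).*

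*(a) For every $\nu\in\mathbb R_+^T$, we have $\frac1N\sum_m\sqrt{\nu(I_m)}\le M\sqrt{\nu([T])}$. In particular, $\frac1N\sum_m\sqrt{|I_m|}\le M\sqrt T$.*

*(b) Suppose that, for each $t$, the $N$ intervals that start at $t$ can be ordered so that the $k$-th has at most $\ell_k$ elements. Then $M\le\frac{\sqrt T}N\sum_k\sqrt{\ell_k}$.*

*(c) We have $\pi^*(I_m)>0$ for every $m$, and for every $s$,*
$$\sum_{m\in P_s}\frac1{N\sqrt{\pi^*(I_m)}}\le M.$$

**Proof.** Part (a) follows from (2) by homogeneity, with $\nu\equiv1$ for the second claim.

For (b), fix $k$ and let $I^{(k)}_t$ be the $k$-th interval that starts at $t$. Each round lies in at most $\ell_k$ of these intervals. The Cauchy–Schwarz inequality then gives
$$\sum_t\sqrt{\pi(I_t^{(k)})}\le\Big(T\sum_t\pi(I_t^{(k)})\Big)^{1/2}\le\sqrt{T\ell_k}.$$
Summing over $k$ proves (b).

For (c), let $f$ be the objective in (2) and let $u$ be the uniform distribution. If $\pi^*(I_m)=0$ for some $m$, then
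$$f\big((1-\delta)\pi^*+\delta u\big)\ge\sqrt{1-\delta}\,M+\frac1N\sqrt{\delta/T},$$
which exceeds $M$ for small $\delta>0$. This is impossible, so $f$ is differentiable at $\pi^*$. Its derivative toward the $s$-th vertex of the simplex is nonpositive. Therefore
$$\sum_{m\in P_s}\frac1{2N\sqrt{\pi^*(I_m)}}=\partial_sf(\pi^*)\le\langle\nabla f(\pi^*),\pi^*\rangle=\frac M2.\qquad\blacksquare$$

### 6.1 The Lower Bound

**Proof of Theorem 1.** Take $\mathcal X=[0,R]^d$, and let $\pi^*$ attain (2) for $\mathcal I_i$. Draw distinct coordinates $J_1,\dots,J_T\in[d]$ uniformly at random. Define
$$F_m(\mathbf x)=\langle\mathbf g_m,\mathbf x\rangle,\qquad\mathbf g_m=G\sum_{s\in I_m}\sqrt{\frac{\pi^*_s}{\pi^*(I_m)}}\;\mathbf e_{J_s}.$$
These vectors are well defined by Lemma 6(c). They are nonnegative and have norm $G$, so Assumptions 1–3 hold.

The point $\mathbf y=R\sum_s\sqrt{\pi_s^*}\,\mathbf e_{J_s}$ belongs to $\mathcal K$ and satisfies $F_m(\mathbf y)=GR\sqrt{\pi^*(I_m)}$. Hence
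$$\frac1N\sum_mF_m(\mathbf y)=GRM_i. \tag{3}$$

The decision $\mathbf x_i(t)$ depends on the rewards only through items with $a_m<t$. These items involve only $J_1,\dots,J_{t-1}$. Condition on these coordinates and on the random bits of all agents. Every $J_s$ with $s\ge t$ is then uniform on a set of $d-t+1$ coordinates. By the Cauchy–Schwarz inequality,
$$\mathbb E\langle\mathbf e_{J_s},\mathbf x_i(t)\rangle\le\frac R{\sqrt{d-T+1}}\qquad(s\ge t).$$

An item with $t_m=t$ involves only indices $s\ge t$. Moreover, $\sum_{s\in I_m}\sqrt{\pi_s^*/\pi^*(I_m)}\le\sqrt{|I_m|}$. Using Lemma 6(a), we obtain
$$\mathbb E\left[\frac1N\sum_mF_m(\mathbf x_i(t_m))\right]\le\frac{GR}{\sqrt{d-T+1}}\cdot\frac1N\sum_m\sqrt{|I_m|}\le GRM_i\sqrt{\frac T{d-T+1}}. \tag{4}$$
By (3) and (4), the claimed bound holds on average over $J_1,\dots,J_T$. It therefore holds for some fixed choice of these coordinates. ∎

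### 6.2 The Upper Bound

Call the parameters of Algorithm 1 *admissible* if three conditions hold:

- each $w_m(s)$ is positive and nonincreasing in $s\in I_m$;
- $\lambda_s$ is nondecreasing;
- $\sum_{m\in P_s}w_m(s)\le\lambda_s$ for every $s$.

The last condition gives
$$\kappa_s\ge\sum_{m:\,t_m=s}w_m(s)>0. \tag{5}$$

Put $\lambda_{T+1}=\lambda_T$ and $P_{T+1}^-=\emptyset$. For $1\le s\le T+1$, define
$$\Psi_s(\mathbf y)=\sum_{m:\,a_m<s}\left(\langle\mathbf h_m,\mathbf y-\mathbf x(t_m)\rangle-\frac{\|\mathbf h_m\|^2}{2w_m(a_m)}\right)+\sum_{m\in P_s^-}\frac{w_m(s)}2\|\mathbf y-\mathbf x(t_m)\|^2-\frac{\lambda_s}2\|\mathbf y\|^2.$$
Items with $a_m=T$ affect no decision, so their vectors $\mathbf h_m$ are needed only in the analysis.

For $s\le T$, the function $\Psi_s$ is quadratic with Hessian $-\kappa_s$ times the identity. Step 2 of Algorithm 1 computes its maximizer over $\mathcal K$. To cover inexact solutions, we assume only that $\mathbf x(s)\in\mathcal K$ and
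$$\langle\nabla\Psi_s(\mathbf x(s)),\mathbf y-\mathbf x(s)\rangle\le\epsilon_s\qquad\text{for all }\mathbf y\in\mathcal K. \tag{6}$$
The exact maximizer satisfies (6) with $\epsilon_s=0$.

**Lemma 7.** *Let the parameters be admissible and let (6) hold. For arbitrary vectors $\mathbf h_m$ and every $\mathbf y\in\mathcal K$,*
$$\sum_m\langle\mathbf h_m,\mathbf y-\mathbf x(t_m)\rangle\le\frac{\lambda_T}2\|\mathbf y\|^2+\sum_m\frac{\|\mathbf h_m\|^2}{2w_m(a_m)}+\sum_{s=1}^T\epsilon_s.$$

**Proof.** We compare $\Psi_{s+1}$ with $\Psi_s$. If $a_m=s$, Young's inequality gives
$$\langle\mathbf h_m,\mathbf y-\mathbf x(t_m)\rangle-\frac{\|\mathbf h_m\|^2}{2w_m(s)}\le\frac{w_m(s)}2\|\mathbf y-\mathbf x(t_m)\|^2.$$
If $m\in P_s$ and $a_m>s$, then $w_m(s+1)\le w_m(s)$. Thus every $m\in P_s$ contributes at most $\frac12w_m(s)\|\mathbf y-\mathbf x(t_m)\|^2$ to $\Psi_{s+1}(\mathbf y)$. Since $\lambda_{s+1}\ge\lambda_s$, it follows that
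$$\Psi_{s+1}(\mathbf y)\le\Psi_s(\mathbf y)+\frac12\sum_{m:\,t_m=s}w_m(s)\|\mathbf y-\mathbf x(s)\|^2.$$
On the other hand, expanding the quadratic $\Psi_s$ at $\mathbf x(s)$ and using (6) gives
$$\Psi_s(\mathbf y)\le\Psi_s(\mathbf x(s))+\epsilon_s-\frac{\kappa_s}2\|\mathbf y-\mathbf x(s)\|^2.$$
Adding these inequalities and applying (5), we obtain
$$\max_{\mathcal K}\Psi_{s+1}\le\max_{\mathcal K}\Psi_s+\epsilon_s.$$
Since $\Psi_1\le0$, we conclude that $\Psi_{T+1}(\mathbf y)\le\sum_s\epsilon_s$. This is the claim. ∎

The next lemma shows that both rules balance the first two terms of this bound.

**Lemma 8.** *Both rules are admissible and satisfy*
$$\sum_m\frac1{N^2w_m(a_m)}=\lambda_T. \tag{7}$$
*Under Rule A, $\lambda_T=M(\mathcal I)$. Under Rule B, $\lambda_T\le2.75\,M(\mathcal I)$.*

**Proof.** Write $M=M(\mathcal I)$. Rule A is admissible by Lemma 6(c), and Rule B is admissible by construction. In both cases, (7) follows by substituting the definition of $w_m(a_m)$. It remains to bound $\lambda_T$ under Rule B.

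Put $\lambda_0=0$. For $0\le v\le u$ with $u>0$, we have $\sqrt u-\sqrt{u-v}\ge v/(2\sqrt u)$. We apply this to each $m\in P_s$, with $u=\nu([t_m,s])$ and $v=\nu_s$, and obtain
$$\lambda_s-\lambda_{s-1}\ge\frac{\nu_s}2\sum_{m\in P_s}w_m(s)=\frac{\nu_s}2\lambda_s.$$
Hence
$$\lambda_{s-1}\le e^{-\nu_s/2}\lambda_s. \tag{8}$$
Also,
$$\lambda_s\ge\frac1N\sum_{m\in P_s}\sqrt{\nu([t_m,s])}\ge\nu_s\sum_{m\in P_s}w_m(s)=\nu_s\lambda_s,$$
so $\nu_s\le1$ for every $s$.

If $\nu([T])\le3$, then Lemma 6(a) gives $\lambda_T\le\sqrt3M$. Otherwise, since each $\nu_s\le1$, there is a suffix $U=[r+1,T]$ with $2\le\nu(U)\le3$. By (8), $\lambda_r\le\lambda_T/e$. Subadditivity of the square root and Lemma 6(a), applied to the restriction of $\nu$ to $U$, now give
$$\lambda_T\le\lambda_r+\frac1N\sum_m\sqrt{\nu(I_m\cap U)}\le\frac{\lambda_T}e+\sqrt3M.$$
Therefore $\lambda_T\le\sqrt3M/(1-1/e)<2.75M$. ∎

**Proposition 9.** *Let Assumptions 1–3 hold, and run Algorithm 1 on any fixed pattern $\mathcal I$. Its decisions have regret at most $\alpha GR\,M(\mathcal I)$ under Rule A, and at most $2.75\,\alpha GR\,M(\mathcal I)$ under Rule B.*

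**Proof.** Fix an optimal comparator $\mathbf y$. It is deterministic by Assumption 2. The weights are also deterministic, because they depend only on $\mathcal I$. Given $\mathbf x(t_m)$, the vector $\mathbf h_m$ has mean
$$\frac R{\alpha GN}\int_0^1e^{z-1}\nabla F_m(z\mathbf x(t_m))\,dz$$
and second moment at most $R^2/N^2$. By (1), Lemma 7 and (7), the regret is at most
$$\frac{\alpha G}R\,\mathbb E\sum_m\langle\mathbf h_m,\mathbf y-\mathbf x(t_m)\rangle\le\alpha GR\,\lambda_T+\frac{\alpha G}R\sum_s\epsilon_s. \tag{9}$$
With exact projections, $\epsilon_s=0$, and Lemma 8 completes the proof. ∎

**Proof of Theorem 2.** Relaying delivers $F_m$ to agent $i$ by the end of round $a_m$ whenever $a_m<T$. Proposition 9 therefore applies with $\mathcal I=\mathcal I_i$.

For the projection-free version, we use Theorem 2 of Jaggi (2013). Consider a concave function with a $\kappa$-Lipschitz gradient on a compact convex set of diameter $D$. Among the first $n\ge2$ Frank-Wolfe iterates, one has duality gap at most $27\kappa D^2/(4(n+2))$.

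Here $\kappa_s\le\lambda_s$, and $D^2\le2R^2$ because $\mathcal K\subseteq\mathbb R_+^d$. So $n=\lceil14T/\epsilon\rceil$ iterations give (6) with $\epsilon_s=\epsilon\lambda_sR^2/T$. The right side of (9) is then at most $(1+\epsilon)\alpha GR\lambda_T$. ∎

**Remark.** For concave rewards, (1) can be replaced by the gradient inequality, with $z_m=1$. The same proofs then show that the ordinary minimax regret is exactly $GRM_i$. They also apply with $N=1$ and an arbitrary pattern. This gives the exact dimension-free regret of online convex optimization for every fixed sequence of delays.

### 6.3 Static and $B$-Connected Networks

**Proof of Corollary 3.** Put $\ell_j=\max\{1,\operatorname{dist}(j,i)\}$. Then $|I_{t,j}|\le\ell_j$, with equality for $t\le T-\Delta$. The upper bound follows from Lemma 6(b), and the lower bound from Lemma 6(a). ∎

**Proof of Corollary 4.** For the upper bound, fix $t$ and $0\le k\le N-1$. We claim that at least $k+1$ intervals that start at $t$ have at most $kB'+1$ elements. Put $r=t+kB'$. The claim is trivial if $r>T$, so let $r\le T$.

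For $t\le u\le r$, let $A_u$ be the set of agents that can reach $i$ using rounds $u,\dots,r$. It contains $i$ and can only grow as $u$ decreases. Suppose that $A_u\ne[N]$ and $u-B'\ge t$.

- With one exchange per round, some edge enters $A_u$ from outside during rounds $u-B,\dots,u-1$.
- With unlimited exchanges, some edge enters $A_u$ during rounds $u-B+1,\dots,u$. No edge of round $u$ does so, by transitivity. For $B=1$, this shows that $A_u=[N]$.

In both cases, $|A_{u-B'}|>|A_u|$ unless $A_u=[N]$. Hence $|A_t|\ge k+1$, which proves the claim. Lemma 6(b) now gives
$$M_i\le\frac{\sqrt T}N\sum_{k=0}^{N-1}\sqrt{kB'+1}\le\tfrac23\sqrt{NB'T}+\sqrt T.$$

For the lower bound, we may assume that $N>3$ and $T>NB'$, since otherwise it is trivial. Use the undirected path $1,2,\dots,N$.

- With one exchange per round, activate all its edges in the rounds divisible by $B$.
- With unlimited exchanges, where $B\ge2$, activate the edge $\{k,k+1\}$ in the rounds congruent to $k$ modulo $B$. Each graph is then a matching, so repeated exchanges within a round do not help.

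Both networks are $B$-connected. Giving each active edge weight $1/3$, and the self-loops the remainder, yields doubly stochastic matrices.

In both networks, consecutive hops toward agent 1 are at least $B'$ rounds apart. Therefore $|I_{t,k+1}|\ge(k-1)B'$ for $1\le k\le N-1$ and $t\le T-NB'$. This estimate also holds if exchanges over $\mathcal G(t)$ may precede the decision of round $t$, as they do in Zhu et al. (2021). By Lemma 6(a),
$$M_1\ge\frac{T-NB'}{N\sqrt T}\sum_{k=0}^{N-2}\sqrt{kB'}\ge\tfrac23\left(1-\frac{NB'}T\right)\left(1-\frac2N\right)^{3/2}\sqrt{NB'T}.$$
The inequality $(1-2/N)^{3/2}\ge1-3/N$ completes the proof. ∎

### 6.4 Exchanging Only Vectors

**Proof of Theorem 5.** (a) Agent $i$ floods each decision $\mathbf x_i(t)$. When agent $j$ receives it, agent $j$ computes the corresponding vector $\mathbf h_{(t,j)}$ from its own function $F_{t,j}$ and floods the reply.

During a flood, the informed set grows at least once in every $B$ rounds. Each flood therefore takes at most $(N-1)B$ rounds. The arrival times of the replies depend only on the network, and they form a pattern whose intervals have at most $2NB$ elements. Agent $i$ runs Rule B on this pattern. The bound follows from Proposition 9 and Lemma 6(b).

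(b) Choose an agent $c$ that minimizes $\theta_c$, and a shortest-path tree rooted at $c$. Put $d_j=\operatorname{dist}(c,j)$. For each $p\in\{1,2,4,\dots,2^{\lceil\log_2\Delta\rceil}\}$, agent $c$ runs a copy of Algorithm 1 with Rule A on the pattern
$$I_{t,j}=[t,t+\ell_j-1]\cap[T],\qquad\ell_j=p+\max\{1,2d_j\}.$$
Denote the decisions of this copy by $\mathbf u_p(t)$. The first $p$ of them need no feedback, so every agent can compute them. The rest of the schedule is as follows.

1. For $t>p$, agent $c$ computes $\mathbf u_p(t)$ at the start of round $t-p$ and sends it down the tree. Agent $j$ has it by the start of round $t-p+d_j$.
2. In round $t+d_j$, agent $j$ computes $\mathbf h_{(t,j)}$ for this copy and sends it up the tree. Replies that meet on the way are added, since Algorithm 1 uses only their sum.

The reply of agent $j$ is available to $c$ at the start of round $t+\max\{1,2d_j\}$. This is exactly when $\mathbf u_p(t+\ell_j)$ is computed, so the schedule realizes the pattern. In each round, each copy uses at most one query per agent and one vector per tree link in each direction.

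Agent $i$ takes the least $p\ge\max\{1,d_i\}$ in the list and plays $\mathbf u_p(t)$ in round $t$. It receives this vector in time because $p\ge d_i$. By Proposition 9 and Lemma 6(b),
$$\mathcal R_i\le\alpha GR\sqrt T\cdot\frac1N\sum_j\sqrt{\ell_j}\le\alpha GR\sqrt T\,\big(\sqrt p+\sqrt2\,\theta_c\big).$$
For every $j$, the triangle inequality gives
$$\sqrt{\max\{1,d_i\}}\le\sqrt{\max\{1,\operatorname{dist}(j,i)\}}+\sqrt{\max\{1,d_j\}}.$$
Averaging over $j$ yields $\sqrt{\max\{1,d_i\}}\le\theta_i+\theta_c\le2\theta_i$. Since $p\le2\max\{1,d_i\}$, we conclude that $\sqrt p+\sqrt2\,\theta_c\le3\sqrt2\,\theta_i$. ∎

## 7. Examples

We now evaluate the results analytically, with one exchange per round.

**Standard topologies.** The complete graph has $\theta_i=1$, and the undirected cycle has $\theta_i\sim\frac{\sqrt2}3\sqrt N$. A bounded-degree graph of logarithmic diameter has $\theta_i=\Theta(\sqrt{\log N})$. This agrees with the observation of Zhu et al. (2021) that the complete graph performs best.

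**A clique with a tail.** Attach a path of $n=\lceil N^{2/3}\rceil$ agents to a clique on the other $N-n$ agents. An agent in the clique has $\theta_i=\mathcal O(1+n^{3/2}/N)=\mathcal O(1)$. By Theorem 5(b), its regret is $\mathcal O(GR\sqrt T)$.

Its mean distance to the others is $\Theta(N^{1/3})$, so a bound based on the mean delay is larger by a factor of order $N^{1/6}$. Bounds based on the spectral gap lose more. For any symmetric gossip matrix, the vector of distances to the clique has Dirichlet form at most $n$ and total squared deviation $\Omega(n^3)$. Hence $\rho=\mathcal O(n^{-2})$ and $\rho^{-1/4}=\Omega(N^{1/3})$.

**Intermittent agents.** Suppose that a fraction $q$ of the agents communicate only in rounds divisible by $B$, when the graph is complete. The other agents always form a clique. Let $B$ divide $T$. For an agent in the clique, Lemma 6 gives
$$\big(1-q+\tfrac23q\sqrt B\big)\sqrt T\le M_i\le\big(1-q+q\sqrt B\big)\sqrt T.$$
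So a fraction $q=B^{-1/2}$ of intermittent agents costs only a constant factor. A bound based on the mean delay charges a factor of order $B^{1/4}$, and one based on the connectivity period charges $B^{1/2}$.

## 8. Conclusion

We have determined the dimension-free minimax $(1-1/e)$-regret of every agent on every time-varying network, for adversarial monotone DR-submodular rewards and unrestricted messages. The value is given by the concave program (2). It is attained exactly on known networks and within a factor $2.75$ on unknown ones.

The results have three limits. The lower bound needs a dimension at least proportional to $T$, so it does not describe a fixed dimension as $T\to\infty$. We have not treated the stochastic online setting. Finally, the exact constant is attained by relaying functions. We do not know whether a few vectors per link suffice for regret $\mathcal O(GRM_i)$ on every time-varying network.
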